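# Safe Independent Learning in Constrained Markov Potential Games at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jordan, Barakat and He (2024) showed that independent learners can find an $\epsilon$-Nash equilibrium of a constrained Markov potential game from $\tilde O(\epsilon^{-7})$ episodes. Under their assumptions, we reduce this to $\tilde O(\epsilon^{-3})$. The players update simultaneously, exchange no messages and share no randomness. With high probability, every joint policy they execute is feasible. The algorithm tracks policy gradients by extrapolating from policies inside the feasible set. We also prove that $\tilde\Omega(\epsilon^{-3})$ episodes are necessary, even for a centralized learner in an unconstrained identical-interest game with $O(\log(1/\epsilon))$ players. The exponent 3 is therefore optimal among bounds that are polynomial in the number of players.

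## 1 INTRODUCTION

Agents that learn in a common environment often share a budget or a safety requirement. Constrained Markov potential games (CMPGs; Alatur et al., 2023) model such problems when the agents' incentives are aligned by a potential function. In *independent* learning, an agent sees only the state, the common cost, and its own actions and rewards.

Jordan et al. (2024) gave the first independent algorithm for CMPGs with a convergence rate. It reaches a constrained $\epsilon$-Nash equilibrium (NE) in $O(\epsilon^{-4})$ iterations with exact gradients, and from $\tilde O(\epsilon^{-7})$ episodes otherwise. It may violate the constraint while learning, and its analysis uses a shared random index. Its authors ask whether centralized rates can be matched, and whether the gap between constrained and unconstrained rates can be narrowed. Both are instances of one question:

> *How many episodes does it take to learn a constrained NE **independently**, and can it be done **safely**?*

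We determine the exponent of $1/\epsilon$. Our results are the following.

- We give an independent algorithm that uses $\tilde O(\epsilon^{-3})$ episodes and, with high probability, executes only feasible policies (Theorem 2). With exact gradients, a variant needs $O(\epsilon^{-2})$ iterations (Theorem 1).
- We prove an $\tilde\Omega(\epsilon^{-3})$ lower bound for mixed equilibria, valid for centralized learners and without constraints (Theorem 3). Thus independence, the constraint and safe exploration do not affect the optimal exponent.

**Table 1.** Sample complexity, up to factors polynomial in the other parameters. The first three rows concern finite-horizon games and need no distribution mismatch coefficient.

| Work | Game | Protocol | Safe | Samples |
|---|---|---|---|---|
| Song et al. (2022) | unconstrained | turn-based | n/a | $\tilde O(\epsilon^{-3})$ |
| Alatur et al. (2023) | CMPG | turn-based, generative model | n/a | $\tilde O(\epsilon^{-3})$ |
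| Alatur et al. (2023) | CMPG | turn-based | yes | $\tilde O(\epsilon^{-5})$ |
| Jordan et al. (2024) | CMPG | independent | no | $\tilde O(\epsilon^{-7})$ |
| **Theorem 2** | CMPG | independent | yes | $\tilde O(\epsilon^{-3})$ |
| **Theorem 3** | unconstrained | any | n/a | $\tilde\Omega(\epsilon^{-3})$ |

**Related Works.** The closest results and techniques fall into four groups.

**Markov Potential Games.** Without constraints, bounds for independent learning include $O(\epsilon^{-6})$ (Leonardos et al., 2022), $O(\epsilon^{-5})$ (Ding et al., 2022) and $O(\epsilon^{-4.5})$ (Mao et al., 2022). Dong et al. (2024) obtain $O(\epsilon^{-5})$ with a Frank–Wolfe method. Etesami (2026) obtains an average Nash gap of $\tilde O(T^{-1/5})$, plus residual terms, in the harder single-trajectory model. We know of no earlier $\tilde O(\epsilon^{-3})$ bound for simultaneous independent updates. Song et al. (2022) complement their turn-based algorithm with an $\Omega(\epsilon^{-2})$ lower bound for pure equilibria.

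**Coupled Constraints.** Besides the works in Table 1, Jordan and Kamgarpour (2025) study static potential games with playerwise concave constraints. Their independent log-barrier method has feasible iterates and needs $O(\epsilon^{-3})$ exact gradients.

**Variance Reduction and Penalties.** We borrow several ideas from optimization. Tracking a gradient through its increments, with periodic refreshes, is the idea of SPIDER (Fang et al., 2018). Shen et al. (2019) and Arjevani et al. (2020) estimate the increments by Hessian-vector products, and Zhang et al. (2020) combine such estimates with Frank–Wolfe steps. Cutkosky and Mehta (2020) and He (2024) exploit higher-order smoothness by querying extrapolated points. Chen et al. (2025) use finite differences of logarithmic order. Liu and Xu (2025) apply a smoothed exact penalty to a tracked constraint value, and our descent argument resembles drift-plus-penalty analysis (Neely, 2010). What we add is a way to obtain the increments without seeing the other players and without leaving the feasible set.

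**Lower Bounds.** Hidden-path constructions appear in Hirsch et al. (1989), Hubáček and Yogev (2017) and, for potential games, Babichenko and Rubinstein (2020). We take from Hirsch et al. the device of a backward flow next to the path. Making each step of a chain statistically expensive follows Arjevani et al. (2023), whose instances have polynomially large dimension. Our game reuses logarithmically many players along the whole chain.

## 2 PRELIMINARIES

We use the model of Jordan et al. (2024). There are $m$ players and $S$ states, and each player has at most $A$ actions. An episode starts at $s_0\sim\mu$. After joint action $a$ in state $s$, player $i$ receives $r_i(s,a)\in[0,1]$ and all players incur the cost $c(s,a)\in[0,1]$. The game then moves to $s'$ with probability $P(s'|s,a)$, or stops with probability $1-\sum_{s'}P(s'|s,a)\ge\kappa>0$. Put $H=1/\kappa$. As in that paper, rewards are *minimized*.

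**Policies and Value Functions.** Let $\Pi=\prod_i\Pi^i$ be the set of stationary product policies, and let $\bar\pi$ be the uniform policy. For $f\in\{r_1,\dots,r_m,c\}$, the expected total of $f$ over an episode is

$$V_f(\pi)=\sum_{\tau\ge0}\mu^\top P_\pi^\tau f_\pi. \tag{1}$$

Here $P_\pi$ and $f_\pi$ are obtained by summing $P$ and $f$ over $a$ with weights $\prod_i\pi_i(a_i|s)$. We write $\nabla_i$ for the gradient of (1) in the entries of $\pi_i$.

Let $d^\pi(s)\ge\mu(s)$ be the expected number of visits to $s$. The mismatch coefficient is $D=\max_\pi\|d^\pi/\mu\|_\infty\ge1$.

**Constrained MPGs.** There is a potential $\Phi:\Pi\to\mathbb R$ such that any unilateral deviation of player $i$ changes $\Phi$ and $V_{r_i}$ by the same amount. We write $\nabla\Phi=(\nabla_iV_{r_i})_{i\le m}$, which Lemma 8 justifies. A policy is *feasible* if $V_c(\pi)\le\alpha$, and *strictly feasible* if $V_c(\pi)<\alpha$.

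**Nash Equilibria.** For feasible $\pi$, define

$$\mathrm{Gap}(\pi)=\max_i\ \max\{V_{r_i}(\pi)-V_{r_i}(\pi_i',\pi_{-i}) : \pi_i'\in\Pi^i,\ V_c(\pi_i',\pi_{-i})\le\alpha\}\ge0.$$

A constrained $\epsilon$-NE is a feasible policy with gap at most $\epsilon$.

**Independent Learning Protocol.** In each episode, every player executes a policy of its choice. It observes the states, the costs, and its own actions and rewards. All players run the same algorithm with the same constants. Sample complexity counts episodes, each of expected length at most $H$.

## 3 A SAFE INDEPENDENT ALGORITHM FOR CONSTRAINED MPGs

A natural plan is to apply a variance-reduced policy gradient method to a penalized potential. It meets two obstacles. First, the usual estimators of gradient differences need likelihood ratios or scores of the *joint* policy, which no player has. Second, exploration near the boundary of the feasible set can violate the constraint. We address both by sampling along segments that point into the feasible set and extrapolating to their endpoint.

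Player $i$ keeps an estimate $\hat F$ of $F=V_c$ and of each coordinate $F$ of $\nabla_iV_{r_i}$ and $\nabla_iV_c$. Let $\mathcal F$ be the collection of these functions over all players, so $|\mathcal F|\le3mSA$.

**One Episode.** Suppose a policy $\pi$ with positive entries is executed, and let $f_\tau=f(s_\tau,a_\tau)$. For a truncation level $h$, define

$$Z_{V_c}=\sum_{\tau<h}c_\tau,\qquad Z_F=\sum_{\tau\le\tau'<h}\frac{\mathbf 1\{s_\tau=s,\ a_{i,\tau}=a\}}{\pi_i(a|s)}f_{\tau'}\quad\text{for }F=\frac{\partial V_f}{\partial\pi_i(a|s)}.$$

Terms after the end of the episode are zero.

**Probes.** Let $\mathsf T_k$ be the Chebyshev polynomials, and let $x_1,\dots,x_n$ be the roots of $\mathsf T_n$. For a radius $\varrho>0$, put

$$u_j=\frac{\varrho(1-x_j)}2,\qquad \omega_j^0=\frac1n\Big(1+2\sum_{k=1}^{n-1}\mathsf T_k(x_j)\Big),\qquad \omega_j^1=-\frac4{n\varrho}\sum_{k=1}^{n-1}k^2\,\mathsf T_k(x_j).$$

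The routine $\mathrm{Probe}(\pi,z,\varrho)$ plays $n$ episodes. In episode $j$, each player executes $\pi_i+u_j(z_i-\pi_i)$ and records its statistics $Z_F^{(j)}$. The outputs are

$$Y_F^\ell=\sum_j\omega_j^\ell Z_F^{(j)},\qquad \ell\in\{0,1\}.$$

Then $Y_F^0$ estimates $F(\pi)$, and $Y_F^1$ estimates $\langle\nabla F(\pi),z-\pi\rangle$. The latter is a derivative in the joint direction, although each player knows only its own part of that direction.

The direction $v-\pi$ in which the players want to move may be unsafe to probe. They therefore probe towards two safe targets $z,z'$ with $z-z'=\theta(v-\pi)$, and subtract the results.

**The Multiplier.** Let $\psi$ vanish on $(-\infty,\alpha-3\beta]$ and have derivative

$$\psi'(y)=\Lambda\min\{1,\ (y-\alpha+3\beta)_+/\beta\}.$$

All players see the same costs. Hence they compute the same estimate $\hat V_c$ and the same multiplier $\psi'(\hat V_c)$.

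---

**Algorithm 1** (run simultaneously by every player $i$; constants in Appendix A)

1. Set each $\hat F$ to the average of $Y_F^0$ over $B_0$ runs of $\mathrm{Probe}(\pi^0,\bar\pi,\rho_0)$.
2. For $t=0,\dots,T-1$, perform lines 3–8.
3. Choose $w_i\in\arg\min_{\Pi^i}\langle\hat\nabla_iV_c,\cdot\rangle$, and set $z_i'=(1-2\theta)w_i+\theta\bar\pi_i+\theta\pi_i^t$.
4. *(Refresh.)* If $q$ divides $t$, set each $\hat F$ to the average of $Y_F^0$ over $q$ runs of $\mathrm{Probe}(\pi^t,z',\rho)$.
5. Set $\lambda_t=\psi'(\hat V_c)$, and choose $v_i^t\in\arg\min_{\Pi^i}\langle\hat\nabla_iV_{r_i}+\lambda_t\hat\nabla_iV_c,\cdot\rangle$.
6. Set $z_i=(1-2\theta)w_i+\theta\bar\pi_i+\theta v_i^t$.
7. Run $\mathrm{Probe}(\pi^t,z,\rho)$ and $\mathrm{Probe}(\pi^t,z',\rho)$. Set $X_t(F)=(Y_F^1(z)-Y_F^1(z'))/\theta$.
8. Set $\pi_i^{t+1}=\pi_i^t+\eta(v_i^t-\pi_i^t)$ and $\hat F\leftarrow\hat F+\eta X_t(F)$.

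---

Each minimization amounts to picking one action per state.

## 4 CONVERGENCE ANALYSIS AND SAMPLE COMPLEXITY

We make two assumptions.

**Assumption 1.** The initial slack $\zeta_0=\alpha-V_c(\pi^0)$ is positive.

**Assumption 2.** There is $\zeta\in(0,1]$ such that every strictly feasible $\pi$ admits $w^*\in\Pi$ with $V_c(\pi)+\langle\nabla V_c(\pi),w^*-\pi\rangle\le\alpha-\zeta$.

Both follow from the hypotheses of Jordan et al. (2024).

- Assumption 1 is their first assumption.
- Their uniform Slater condition asks for $V_c(w^*)+L_\Phi\|w^*-\pi\|_2^2\le\alpha-\zeta$, where $L_\Phi$ is a smoothness constant of $\Phi$ and $V_c$. By smoothness, the left side is at least $V_c(\pi)+\langle\nabla V_c(\pi),w^*-\pi\rangle$. Decreasing $\zeta$ to at most 1 is harmless.

Below, $\epsilon,\delta\in(0,1)$. In Theorems 1 and 2, $O(\cdot)$ hides polynomial factors in $m,S,A,H,D$ and $1/\zeta$. The notation $\tilde O(\cdot)$ also hides powers of $\log(1/(\epsilon\delta))$.

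**Exact Gradients Case.** Here player $i$ receives $\nabla_iV_{r_i}$, $\nabla_iV_c$ and $V_c$ at the joint policy submitted. The multiplier can then be found by bisection (Algorithm 2 in Appendix A).

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $D<\infty$. Algorithm 2 runs for $T=O(\epsilon^{-2})$ iterations, each with one gradient evaluation and $O(\log(2/\epsilon))$ evaluations of $V_c$. Its iterates are strictly feasible, and $\frac1T\sum_{t<T}\mathrm{Gap}(\pi^t)\le\epsilon$.*

*Proof idea.* Bisection makes the multiplier a subgradient of an exact penalty at the *next* constraint value. The kink of the penalty then places no restriction on the step size. The proof is in Appendix B.1.

**Finite Sample Case.** This is our main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $D<\infty$. Algorithm 1 uses $\tilde O(\epsilon^{-3}+\zeta_0^{-2})$ episodes. With probability at least $1-\delta$:*

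1. *every iterate and every executed joint policy is feasible;*
2. *$\frac1T\sum_{t<T}\mathrm{Gap}(\pi^t)\le\epsilon$. In particular, some iterate is a constrained $\epsilon$-NE.*

*Proof idea.* Values are analytic in the policy, so probes of logarithmic length have negligible bias. With steps of size $\eta\approx\epsilon^2$, the tracking error stays of order $\epsilon$ over an epoch of $1/\eta$ steps. While the gap exceeds $\epsilon$, an epoch lowers $\Phi+\psi(\hat V_c)$ by order $\epsilon$. So $O(1/\epsilon)$ epochs suffice. We penalize the *estimate* $\hat V_c$ in this argument because approximating $\psi'(V_c)$ to accuracy $\epsilon$ would require knowing $V_c$ to accuracy $\epsilon^2$. The proof is in Appendix B.2.

**Remark 1.** The term $\zeta_0^{-2}$ pays for a safe start in line 1. It is of lower order when $\epsilon=O(\zeta_0)$, which is the regime of Lemma 1 in Jordan et al. (2024).

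**Lower Bound.** To cover best-iterate guarantees, we let the learner output a list of candidates.

**Theorem 3.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. For each $\epsilon\le\epsilon_0$ there is a distribution over identical-interest games with*

$$m=O(\log(1/\epsilon)),\quad S=A=2,\quad H\le2,\quad D\le2,\quad c\equiv0,\quad\alpha=1.$$

*Suppose a learner, possibly centralized and randomized, plays at most $Q\le c_0\,\epsilon^{-3}/\log^6(1/\epsilon)$ episodes of a game drawn from it, and outputs at most $Q$ policies in $\Pi$. Then the probability that one of them is an $\epsilon$-NE is at most $1/10$.*

*Proof idea.* The game hides a chain of $\tilde\Omega(1/\epsilon)$ random keys. Information about a key is available only after its predecessor has been found, and extracting it takes $\tilde\Omega(\epsilon^{-2})$ episodes. The payoffs are arranged so that every approximate equilibrium, pure or mixed, lies at the end of the chain. The proof is in Appendix B.3.

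**Remark 2.** These games satisfy our assumptions, and those of Jordan et al., with $\zeta=\zeta_0=1$. Hence no bound of the form $\mathrm{poly}(m,S,A,H,D,1/\zeta,1/\zeta_0)\,\epsilon^{-p}$ holds with $p<3$. Theorem 3 does not exclude a smaller exponent at a cost exponential in $m$.

## 5 CONCLUSION

The optimal exponent for learning equilibria of CMPGs with polynomial dependence on the game parameters is 3, and safe independent learners attain it. Several questions remain. Our polynomial factors have high degree, and we have not optimized them or tested the algorithm numerically. The guarantee concerns the average gap of the iterates, not the last iterate. The probing policies are feasible but need not be near equilibrium. Finally, we treat one common constraint and assume that $D$ is finite.

# Supplementary Materials

## A CONSTANTS AND THE EXACT-GRADIENT ALGORITHM

Both algorithms use

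$$L=1024m^3H^4,\quad \Lambda=\frac{8L}\zeta,\quad \rho=\frac\zeta{4L},\quad \beta=\frac\epsilon{9D\Lambda},\quad K=\Big\lceil\frac{2mH}{\Lambda\beta}\Big\rceil.$$

Note that $\Lambda\ge3$, $\Lambda\beta\le1/9$, $\beta\le\zeta/72$ and $K=O(1/\epsilon)$.

**Constants of Algorithm 1.** Set

$$\theta=\frac\zeta{16L},\quad \rho_0=\min\Big\{\rho,\frac{\zeta_0}{2L}\Big\},\quad \xi=\frac\beta{2mS},\quad \xi_0=\frac\zeta{8mS},\quad b=\frac{\theta\xi}{12}.$$

Let $n\ge2$ be the least integer with $6Ln^32^{-n}/\rho\le b$. Then set

$$h=\lceil2Hn\rceil,\quad C=\frac{8n^5Ah^2}\theta,\quad M=\frac{2C}{\theta\rho^2},\quad \iota=\ln\frac{21KmSA}\delta,$$

$$B_0=\Big\lceil\frac{8C^2\iota}{\rho_0^2\xi_0^2}\Big\rceil,\quad q=\Big\lceil\frac{32M^2\iota}{\xi^2}\Big\rceil,\quad \eta=\frac1q,\quad T=Kq.$$

Since $M\ge L$, these choices give

$$M\sqrt{2\iota/q}\le\xi/4,\quad \eta M^2\le\xi^2/32,\quad L\eta\le\xi/4,\quad \eta\le\rho,\quad \xi\le\xi_0. \tag{2}$$

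**Algorithm 2.** Here $\eta=\beta/(2L)$ and $T=\lceil K/\eta\rceil$. At $\pi=\pi^t$, let $v_i(\lambda)$ minimize $\langle\nabla_iV_{r_i}(\pi)+\lambda\nabla_iV_c(\pi),\cdot\rangle$ over $\Pi^i$. Let $J(\lambda)=V_c(\pi+\eta(v(\lambda)-\pi))$, a value that all players observe. Choose $(\lambda_t,v^t,y_t)$ as follows.

1. If $J(0)\le\alpha-\beta$, take $(0,v(0),J(0))$.
2. Otherwise, if $J(\Lambda)>\alpha-\beta$, take $(\Lambda,v(\Lambda),J(\Lambda))$.
3. Otherwise, bisect $[0,\Lambda]$, maintaining $J(\lambda_-)>\alpha-\beta\ge J(\lambda_+)$, until $\lambda_+-\lambda_-\le\eta$. Let $p\in[0,1]$ solve $pJ(\lambda_-)+(1-p)J(\lambda_+)=\alpha-\beta$. Take $(\lambda_+,\ pv(\lambda_-)+(1-p)v(\lambda_+),\ \alpha-\beta)$.

Then set $\pi^{t+1}=\pi^t+\eta(v^t-\pi^t)$. Continuity of $J$ is not needed. The trial policies at which $J$ is evaluated may exceed the threshold by up to $\beta$.

## B PROOFS FOR SECTION 4

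**Notation.** Write

$$g_\lambda(\pi)=\nabla\Phi(\pi)+\lambda\nabla V_c(\pi),\qquad \Gamma(\pi,\lambda)=\max_{z\in\Pi}\langle g_\lambda(\pi),\pi-z\rangle,\qquad \Gamma_t=\Gamma(\pi^t,\lambda_t).$$

Call $z\in\Pi$ *inward at $\pi$* if $V_c(\pi)+\langle\nabla V_c(\pi),z-\pi\rangle\le\alpha-\zeta/2$.

The upper bounds rely on Lemmas 8–10, which are proved separately in Appendix B.4. In particular, Lemma 8 shows that for $F\in\mathcal F\cup\{\Phi\}$, $\pi,z\in\Pi$ and $0\le u\le1/L$,

$$|\langle\nabla F(\pi),z-\pi\rangle|\le L,\qquad |F(\pi+u(z-\pi))-F(\pi)-u\langle\nabla F(\pi),z-\pi\rangle|\le Lu^2. \tag{3}$$

### B.1 Proof of Theorem 1: Exact Gradients Case

Let $\Psi(y)=\Lambda(y-\alpha+\beta)_+$ and $\mathcal P_t=\Phi(\pi^t)+\Psi(V_c(\pi^t))$.

**Lemma 1.** *If $\pi^t$ is strictly feasible, then so is $\pi^{t+1}$. Moreover,*

$$\lambda_t(\alpha-V_c(\pi^t))\le2\Lambda\beta,\qquad \mathcal P_{t+1}-\mathcal P_t\le-\eta\Gamma_t+2\eta\Lambda\beta.$$

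*Proof.* In all three cases $\lambda_t\in\partial\Psi(y_t)$. By (3), averaged over two trial policies in case 3,

$$|y_t-V_c(\pi^t)-\eta\langle\nabla V_c(\pi^t),v^t-\pi^t\rangle|\le L\eta^2.$$

Hence $|y_t-V_c(\pi^{t+1})|\le2L\eta^2<\beta$ and $|y_t-V_c(\pi^t)|\le2L\eta=\beta$.

In cases 1 and 3 we have $y_t\le\alpha-\beta$, so $\pi^{t+1}$ is strictly feasible. In case 2 this follows from Lemma 9. If $\lambda_t>0$, then $y_t\ge\alpha-\beta$, so $\alpha-V_c(\pi^t)\le2\beta$.

The policy $v^t$ minimizes $\langle g_{\lambda_t}(\pi^t),\cdot\rangle$ up to $2L\eta$. Indeed, by (3), replacing $\lambda_-$ with $\lambda_+$ changes the difference between any two policies by at most $2L\eta$. Since $\Psi$ is convex and $\Lambda$-Lipschitz,

$$\begin{aligned}\mathcal P_{t+1}-\mathcal P_t&\le\eta\langle\nabla\Phi(\pi^t),v^t-\pi^t\rangle+L\eta^2+\lambda_t(y_t-V_c(\pi^t))+2\Lambda L\eta^2\\&\le\eta\langle g_{\lambda_t}(\pi^t),v^t-\pi^t\rangle+(1+3\Lambda)L\eta^2\\&\le-\eta\Gamma_t+4\Lambda L\eta^2.\end{aligned}$$

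Finally, $4\Lambda L\eta=2\Lambda\beta$. ∎

*Proof of Theorem 1.* By Lemma 8, $\mathcal P_0-\mathcal P_T\le mH+\Lambda\beta\le2mH$. Summing Lemma 1 gives

$$\frac1T\sum_t\Gamma_t\le\frac{2mH}K+2\Lambda\beta\le3\Lambda\beta.$$

By Lemma 10, the average gap is at most $(3D+2)\Lambda\beta\le\epsilon$. Each iteration evaluates $J$ at most $2+\lceil\log_2(\Lambda/\eta)\rceil$ times. ∎

### B.2 Proof of Theorem 2: Finite Sample Case

We analyze one probe, then the tracking error, then safety, and finally descent.

**Lemma 2.** *Let $\pi,z\in\Pi$, with all entries of $z$ at least $\theta/A$, and let $0<\varrho\le\rho$. For $F\in\mathcal F$, put $\varphi(u)=F(\pi+u(z-\pi))$. For $\ell\in\{0,1\}$, the outputs of $\mathrm{Probe}(\pi,z,\varrho)$ satisfy*

$$|Y_F^\ell|\le C\varrho^{-1-\ell},\qquad |\mathbb EY_F^\ell-\varphi^{(\ell)}(0)|\le6Ln^32^{-n}\varrho^{-\ell}.$$

*In particular, every probe output used by Algorithm 1 has conditional bias at most $b$.*

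*Proof.* Write a polynomial of degree less than $n$ as $p(u)=\sum_{k<n}\gamma_k\mathsf T_k(1-2u/\varrho)$. Discrete orthogonality of the Chebyshev polynomials gives

$$\gamma_0=\frac1n\sum_jp(u_j),\qquad \gamma_k=\frac2n\sum_jp(u_j)\mathsf T_k(x_j)\quad(k\ge1).$$

Since $\mathsf T_k(1)=1$ and $\mathsf T_k'(1)=k^2$, we get $\sum_j\omega_j^\ell p(u_j)=p^{(\ell)}(0)$. Since $|\mathsf T_k(x_j)|\le1$, we also have $\sum_j|\omega_j^\ell|\le2n^3\varrho^{-\ell}$.

The smallest node is $\varrho\sin^2(45^\circ/n)\ge\varrho/(4n^2)$. So the executed policies have entries at least $\varrho\theta/(4n^2A)$, and $|Z_F^{(j)}|\le4n^2Ah^2/(\varrho\theta)$. This proves the first bound.

Let $F^h$ be defined like $F$, with the series (1) restricted to $\tau<h$. Each term of (1) is a sum of monomials indexed by trajectories. Differentiating a monomial in $\pi_i(a|s)$ multiplies it by the number of occurrences of $(s,a)$ and divides it by $\pi_i(a|s)$. Therefore $\mathbb EZ_F^{(j)}=F^h(\pi+u_j(z-\pi))$.

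Let $p$ be the Taylor polynomial of $\varphi$ at 0 of degree $n-1$. By Lemma 8, $|\mathbb EZ_F^{(j)}-p(u_j)|\le3L2^{-n}$. Summing against the weights proves the second bound. ∎

Let $\mathbb E_t$ denote expectation conditional on everything before line 7 of iteration $t$. Since $z-z'=\theta(v^t-\pi^t)$, Lemma 2 gives

$$|X_t(F)|\le M,\qquad |\mathbb E_tX_t(F)-\langle\nabla F(\pi^t),v^t-\pi^t\rangle|\le2b/\theta. \tag{4}$$

An *epoch* is a block of $q$ iterations that begins with a refresh. We abbreviate $X_t=X_t(V_c)$.

**Lemma 3.** *With probability at least $1-\delta$, the following hold for all $F\in\mathcal F$.*

- *(a) After line 1, $|\hat F-F(\pi^0)|\le\xi_0$.*
- *(b) After each refresh and each execution of line 8, $\hat F$ is within $\xi$ of the value of $F$ at the current iterate.*
- *(c) $\frac1T\sum_t\lambda_t(X_t-\mathbb E_tX_t)\le\Lambda\xi/4$.*

*Proof.* We use the maximal Azuma–Hoeffding inequality. For $k$ adapted variables bounded in absolute value by $B$, the conditionally centered partial sums ever exceed $B\sqrt{2k\iota}$ with probability at most $e^{-\iota}$. The bounds of Lemma 2 hold whether or not the policies are feasible, and $C/\rho\le M$.

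By (2) and a union bound, outside an event of probability $((4K+2)|\mathcal F|+1)e^{-\iota}\le\delta$, statement (c) holds together with the following:

- the averages in line 1 are within $\xi_0/2$ of their means;
- the averages in line 4 are within $\xi/4$ of their conditional means;
- in each epoch, all partial sums of $\eta(X_t(F)-\mathbb E_tX_t(F))$ have absolute value at most $\xi/4$.

Statement (a) follows because $b\le\xi_0/2$. By (3) and (4), the error after a refresh and at most $q$ further updates is at most

$$(b+\xi/4)+\xi/4+q(2\eta b/\theta+L\eta^2)\le\xi/2+3b/\theta+L\eta\le\xi.$$

This proves (b). ∎

From now on we work on this event. Any two policies are at $\ell_1$-distance at most $2mS$. So the choices in lines 3 and 5 satisfy, for every $\pi'\in\Pi$,

$$\langle\nabla V_c(\pi^t),w-\pi'\rangle\le2mS\xi_0=\zeta/4, \tag{5}$$

$$\langle g_{\lambda_t}(\pi^t),v^t-\pi'\rangle\le2mS(1+\Lambda)\xi\le2\Lambda\beta. \tag{6}$$

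Let $\hat V_t$ be the estimate of $V_c$ used in line 5 of iteration $t$.

**Lemma 4.** *All iterates are strictly feasible, and all executed policies are feasible.*

*Proof.* **Step 1: iterates.** Suppose $\pi^t$ is strictly feasible. If $\lambda_t=\Lambda$, then $\pi^{t+1}$ is strictly feasible by (6) and Lemma 9. Otherwise $\hat V_t<\alpha-2\beta$, and (3) gives

$$V_c(\pi^{t+1})<\alpha-2\beta+\xi+2L\eta<\alpha.$$

**Step 2: probes.** By (3), the policies executed in line 1 have cost at most $\alpha-\zeta_0+2L\rho_0\le\alpha$.

Every later probe starts at some $\pi^t$ and has a target $\tilde z=w+\theta(\bar\pi-w)+\theta(\pi'-w)$ with $\pi'\in\{\pi^t,v^t\}$. Apply (5) to the policy $w^*$ of Assumption 2, and then use (3). This yields

$$V_c(\pi^t)+\langle\nabla V_c(\pi^t),\tilde z-\pi^t\rangle\le\alpha-\zeta+\zeta/4+4\theta L=\alpha-\zeta/2.$$

So $\tilde z$ is inward at $\pi^t$, and Lemma 9 applies to all nodes of the probe. ∎

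**Lemma 5.** $\frac1T\sum_{t<T}\Gamma_t\le5\Lambda\beta$.

*Proof.* Put

$$\Delta_t=\Phi(\pi^{t+1})-\Phi(\pi^t)+\psi(\hat V_t+\eta X_t)-\psi(\hat V_t).$$

The function $\psi'$ is $(\Lambda/\beta)$-Lipschitz, and $\psi'(\hat V_t)=\lambda_t$. Hence (3), (4) and (6) give

$$\begin{aligned}\frac{\Delta_t}\eta&\le\langle\nabla\Phi(\pi^t),v^t-\pi^t\rangle+L\eta+\lambda_tX_t+\frac{\Lambda\eta M^2}{2\beta}\\&\le-\Gamma_t+2\Lambda\beta+\lambda_t(X_t-\mathbb E_tX_t)+L\eta+\frac{2\Lambda b}\theta+\frac{\Lambda\eta M^2}{2\beta}.\end{aligned}$$

Each of the last three terms is at most $\Lambda\xi/4$. Averaging over $t$, with Lemma 3(c) and $\eta T=K$, we obtain

$$\frac1K\sum_t\Delta_t\le-\frac1T\sum_t\Gamma_t+2\Lambda\beta+\Lambda\xi.$$

The sum on the left telescopes except at refreshes. By Lemma 3(b), each refresh after the first changes $\hat V_c$ by at most $2\xi$, and so changes $\psi(\hat V_c)$ by at most $2\Lambda\xi$. Also $\psi\ge0$, $\psi(\hat V_0)\le4\Lambda\beta\le1$, and $\Phi$ varies by at most $mH$. Thus $\sum_t\Delta_t\ge-2mH-2\Lambda\xi K$. Since $\xi\le\beta/2$,

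$$\frac1T\sum_t\Gamma_t\le\frac{2mH}K+2\Lambda\beta+3\Lambda\xi\le5\Lambda\beta.\qquad∎$$

*Proof of Theorem 2.* Lemma 4 gives the first claim. If $\lambda_t>0$, then $\hat V_t>\alpha-3\beta$, so $\alpha-V_c(\pi^t)\le4\beta$. By Lemmas 5 and 10, the average gap is at most $(5D+4)\Lambda\beta\le\epsilon$.

The algorithm plays $n(B_0+3Kq)$ episodes. Here $n$ is logarithmic, $B_0=\tilde O(1+\zeta_0^{-2})$, $K=O(\epsilon^{-1})$ and $q=\tilde O(\epsilon^{-2})$. Explicitly, $nKq$ is $m^3S^2A^2H^5D^3(L/\zeta)^{10}\epsilon^{-3}$ up to constants and logarithms. ∎

### B.3 Proof of Theorem 3: Lower Bound

Notation in this subsection is local, and $\epsilon$ is sufficiently small. Set

$$n=\lceil2000\ln(1/\epsilon)\rceil,\qquad N=\Big\lfloor\frac1{10^6n^2\epsilon}\Big\rfloor,\qquad \sigma=\frac1{4nN}.$$

**Keys.** There are $4n$ players with binary actions, split into four blocks of size $n$. A profile is $a=(x,z)$, where $x=(x^0,x^1,x^2)$. Let $y$ be the fraction of ones in $z$.

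Draw keys $k_0,\dots,k_{N+2}$ independently and uniformly from $\{0,1\}^n$. Key $k_j$ belongs to block $x^{j\bmod3}$, and $d_j$ denotes its Hamming distance to that block. A profile *holds* $k_j$ if $d_j\le n/8$.

For $1\le j\le N$, let $E_j$ be the set of $x$ that hold both $k_j$ and $k_{j+1}$. Let $W=\bigcup_jE_j$. For $x\in W$, let $j^+$ and $j^-$ be the largest and smallest $j$ with $x\in E_j$.

**Payoffs.** Define

$$\begin{aligned}R^+&=4nj-d_j-d_{j+1}-d_{j+2}&&\text{with }j=j^+,\\R^-&=4n(N+1-j)-d_{j-1}-d_j-d_{j+1}&&\text{with }j=j^-,\\R^0&=2n-d_1-d_2.\end{aligned}$$

All three lie in $[0,1/\sigma]$. The common utility $U(a)\in[0,8]$ is given by the following table.

| Region | Condition | $U$ |
|---|---|---|
| forward, $\mathsf F$ | $x\in W$ and $y\ge3/4$ | $6+y+\sigma R^+$ |
| backward, $\mathsf B$ | $y<3/4$, and either $x\in E_1$ or ($x\in W$ and $y\ge1/2$) | $4+y+\sigma R^-$ |
| home, $\mathsf H$ | $x\notin E_1$ and $y<1/4$ | $2+\sigma R^0$ |
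| outside, $\mathsf O$ | otherwise | $1-y$ |

Every value in a row exceeds every value in the rows below it.

**The Game.** There are two states, $0$ and $1$, and $\mu$ is uniform. In state 0 all rewards are 0. The game moves to state 1 with probability $\frac12-U(a)/32\in[\frac14,\frac12]$, and stops otherwise. In state 1 all rewards are 1 and the game stops.

Thus $H,D\le2$ and $V_{r_i}(\pi)=\frac34-\mathbb E_\pi U/64$. Since rewards are minimized, no player can raise $\mathbb EU$ by more than $64\epsilon$ at an $\epsilon$-NE.

Call the keys *separated* if all their pairwise distances exceed $3n/8$. By Hoeffding's inequality, separation fails with probability at most $(N+3)^2e^{-n/32}=o(1)$.

**Lemma 6.** *If the keys are separated, a profile drawn from any $\epsilon$-NE in state 0 holds $k_{N+2}$ with probability at least $1-\epsilon^2$.*

*Proof.* Fix an $\epsilon$-NE, and let $\bar d_j$ and $\bar y$ be the means of $d_j$ and $y$. Call $k_j$ *live* if $\bar d_j\le3n/16$, and *locked* if $\bar d_j\le n/16$. Call $E_j$ live if both its keys are live.

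By separation and the triangle inequality, each block has at most one live key. So at most two sets $E_j$ are live, and if there are two they are consecutive.

Let $G$ be the event that $|y-\bar y|\le1/32$ and $|d_j-\bar d_j|\le n/32$ for all $j$. By Hoeffding's inequality,

$$\nu:=\Pr(G^c)\le2(N+4)e^{-n/512}\le\epsilon^2.$$

At any profile within one bit flip of $G$, locked keys are held, keys that are not live are not held, and $|y-\bar y|<1/8$. We use these facts throughout.

**Step 1: $\Pr(G\setminus\mathsf O)\ge1/(50n)$.** On $\mathsf O$ we have $y\ge1/4$, and changing a one of $z$ to zero gains at least $1/n$. Elsewhere this change loses at most 8. Let $p=\Pr(\mathsf O^c)$. Summing the gains from always playing zero over the players of $z$ gives

$$64n\epsilon\ge(1-p)/4-8np.$$

Hence $p\ge1/(40n)$, and the claim follows.

**Step 2: a test for locking.** Let $k$ be a key, or the all-ones word for block $z$. Say that $k$ *attracts* if the following holds at every $a\in G$: correcting any one bit of its block towards $k$ does not lower $U$, and raises $U$ by at least $\sigma$ when $a\notin\mathsf O$.

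We claim that an attracting word is at mean distance at most $n/16$ from its block. Otherwise the distance exceeds $n/32$ on $G$. Summing the gains from playing according to $k$ over the block gives

$$64n\epsilon\ge\sigma\cdot\frac n{32}\cdot\frac1{50n}-8n\nu\ge156n\epsilon-8n\epsilon^2,$$

which is false.

**Step 3: $\bar y>5/8$.** We first show that $\bar y\le5/8$ forces $k_1$ and $k_2$ to be locked.

Suppose $\bar y\le3/8$, so that $y<1/2$ within one flip of $G$. There $\mathsf F$ does not occur, and $\mathsf B$ coincides with $\{x\in E_1\}$. A correction towards $k_1$ or $k_2$ either moves the profile up into $\mathsf B$ or keeps it in its region. In the latter case it gains $\sigma$ in $\mathsf B$ and $\mathsf H$, and zero in $\mathsf O$. So both keys attract and are locked.

Suppose $3/8<\bar y\le5/8$, so that only $\mathsf B$ and $\mathsf O$ occur within one flip of $G$. By Step 1 some $E_j$ is live. Take the smallest such $j$, so that only $E_j$ and $E_{j+1}$ can occur. A correction towards $k_j$ or $k_{j+1}$ preserves membership in each of them. On $\mathsf B$ it either keeps $j^-$ and raises $R^-$ by 1, or lowers $j^-$ and raises $R^-$ by at least $n$. On $\mathsf O$ it loses nothing. So $k_j$ and $k_{j+1}$ are locked, and $j^-=j$ within one flip of $G$.

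A correction towards $k_{j-1}$ now preserves the region and gains $\sigma$ on $\mathsf B$. So $k_{j-1}$ is locked too. By minimality of $j$, we get $j=1$.

In both cases, all profiles within one flip of $G$ lie in $\mathsf B$. Changing a zero of $z$ to one then gains $1/n\ge\sigma$. Step 2 gives $\bar y\ge15/16$, a contradiction.

**Step 4: $\bar y>7/8$.** Suppose $5/8<\bar y\le7/8$. Let $W'$ be the union of the live sets $E_j$, and let $w=\Pr(x\in W')$. Within one flip of $G$, a profile lies outside $\mathsf O$ exactly when $x\in W'$. So $w\ge1/(50n)$.

For a player $i$ of $x$, let $x^{(i)}$ be $x$ with bit $i$ set according to the live key of its block. If that block has no live key, use any fixed word. The indicator of $W'$ is monotone under these corrections.

Let $p_i$ be the probability that bit $i$ needs correction. Whether bit $i$ is pivotal for $W'$ is independent of that bit. The Efron–Stein inequality therefore gives

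$$w(1-w)\le\sum_ip_i(1-p_i)\Pr(i\text{ is pivotal})\le\sum_i\Pr(x\notin W',\ x^{(i)}\in W').$$

On $G$, a correction that enters $W'$ gains at least 3. Any other correction loses at most $7n\sigma$, because $j^\pm$ changes by at most one. Hence

$$64\epsilon\ge3\Pr(x\notin W',\ x^{(i)}\in W')-7n\sigma-11\nu.$$

Summing over the $3n$ players gives $w(1-w)\le n(64\epsilon+7n\sigma+11\nu)=O(n^3\epsilon)$. Thus $1-w=O(n^4\epsilon)$, and in particular $w\ge2/3$.

On $G$, changing a zero of $z$ to one gains at least $1/n$ if $x\in W'$, and loses $1/n$ otherwise. Since $x$ and $z$ are independent, summing over the players of $z$ gives

$$64n\epsilon\ge(2w-1)(1-\bar y)-9n\nu\ge1/24-9n\nu,$$

a contradiction.

**Step 5: the end of the chain.** Now only $\mathsf F$ and $\mathsf O$ occur within one flip of $G$. Let $j$ be the largest index with $E_j$ live, which exists by Step 1. Only $E_{j-1}$ and $E_j$ can occur.

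A correction towards $k_j$ or $k_{j+1}$ preserves membership in each of them. On $\mathsf F$ it raises $R^+$ by 1, or by at least $n$ if $j^+$ increases. On $\mathsf O$ it loses nothing. So both keys are locked, and $j^+=j$ within one flip of $G$.

It follows that $k_{j+2}$ attracts and is locked. By maximality, $j=N$. Hence $k_{N+2}$ is held on $G$. ∎

A *query* chooses a profile $a$ and returns a Bernoulli variable with mean $\frac12-U(a)/32$. One query suffices to simulate an episode.

**Lemma 7.** *For any algorithm making at most $N^3$ queries, the probability that some query holds $k_{N+2}$ is $o(1)$ as $\epsilon\to0$, uniformly over algorithms.*

*Proof.* Let $\tau_\ell$ be the time of the first query that holds a key of index at least $\ell$, with $\tau_\ell=\infty$ if there is none. For $2\le\ell\le N+1$, let

$$\mathcal B_\ell=\{\tau_{\ell+1}<\infty,\ \tau_{\ell+1}\le\tau_\ell+N^2\}.$$

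If $\tau_{N+2}\le N^3$, one of these $N$ events occurs. We fix $\ell$ and bound $\Pr(\mathcal B_\ell)$.

Define $U_\ell$ like $U$, but treat keys of index above $\ell$ as never held, and replace $d_{\ell+1}$ by 0 in $R^+$. Then $U_\ell\in[0,8]$ depends only on $k_0,\dots,k_\ell$. At a profile holding no key of index above $\ell$, we have $|U-U_\ell|\le n\sigma$. If that profile does not hold $k_\ell$ either, then $U=U_\ell$.

Let $\mathbb P_0$ be the joint law of keys and transcript when all queries are answered using $U_\ell$. Under $\mathbb P_0$ the queries are independent of the keys of index above $\ell$. By Hoeffding's inequality and a union bound,

$$\mathbb P_0(\mathcal B_\ell)\le N^3(N+3)e^{-9n/32}.$$

Let $\mathbb P_1$ answer query $t$ using $U$ if $\tau_\ell\le t<\min\{\tau_\ell+N^2,\tau_{\ell+1}\}$, and using $U_\ell$ otherwise. This condition is determined by the keys and the first $t$ queries. Before time $\min\{\tau_\ell+N^2,\tau_{\ell+1}\}$, the answers have their true conditional laws. Hence $\mathbb P_1(\mathcal B_\ell)=\Pr(\mathcal B_\ell)$.

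Along any transcript, the answer laws under $\mathbb P_1$ and $\mathbb P_0$ differ at no more than $N^2$ times. At each such time their $\chi^2$-divergence satisfies

$$\chi_t^2\le\tfrac{16}3(n\sigma/32)^2\le N^{-2}.$$

Let $\mathcal L_t$ be the likelihood ratio after $t$ answers. Then $\mathcal L_t^2/\prod_{s\le t}(1+\chi_s^2)$ is a $\mathbb P_0$-martingale with mean one. So $\mathbb E_0\mathcal L_t^2\le(1+N^{-2})^{N^2}\le e$. By Cauchy–Schwarz,

$$\Pr(\mathcal B_\ell)\le\big(eN^3(N+3)e^{-9n/32}\big)^{1/2}=o(1/N).$$

A union bound over $\ell$ finishes the proof. ∎

*Proof of Theorem 3.* Choose $c_0$ so that $2Q\le N^3$. Simulate the learner with $Q$ queries. Then query one profile drawn from each policy on its list.

Suppose the keys are separated and the list contains an $\epsilon$-NE. By Lemma 6, some query then holds $k_{N+2}$ with conditional probability at least $1-\epsilon^2$. By Lemma 7, the learner's success probability is therefore $o(1)$. It is at most $1/10$ once $\epsilon_0$ is small enough. ∎

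### B.4 Other Technical Lemmas

**Lemma 8.** *The bounds (3) hold, and $\Phi$ varies by at most $mH$ on $\Pi$. Moreover, let $F\in\mathcal F$ and $\pi,z\in\Pi$.*

- *(a) On $[0,1/L]$, the function $u\mapsto F(\pi+u(z-\pi))$ is within $2L2^{-n}$ of its Taylor polynomial at 0 of degree $n-1$.*
- *(b) If $h\ge2Hn$, then $|F-F^h|\le L2^{-n}$ on $\Pi$.*

*Proof.* Evaluate (1) at complex arrays $x$, with the norm $\|x\|=\max_{i,s}\sum_a|x_i(a|s)|$. Put $R=\kappa/(2m)$. If $\|x\|\le1+R$, then $\|x\|^m\le e^{\kappa/2}\le(1-\kappa/2)^{-1}$. Hence

$$\|f_x\|_\infty\le\frac1{1-\kappa/2},\qquad \|P_x\|_{\infty\to\infty}\le\frac{1-\kappa}{1-\kappa/2}\le1-\frac\kappa2.$$

So (1) converges uniformly on this ball and is holomorphic in its interior. Summing the geometric series with ratio $(1-\kappa)/(1-\kappa/2)$ gives

$$|V_f|\le2H,\qquad |V_f-V_f^h|\le2H(1-\kappa/2)^h\le2H2^{-n}.$$

Put $G=4H/R=8mH^2\le L$. Cauchy's estimate on discs of radius $R/2$ shows that $|F|\le G$ and $|F-F^h|\le G2^{-n}$ on $\{\|x\|\le1+R/2\}$, for all $F\in\mathcal F$. This proves (b).

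Changing the players' policies one at a time gives, for $x\in\Pi$,

$$\Phi(x)-\Phi(\pi)=\sum_i\big[V_{r_i}(x_{\le i},\pi_{>i})-V_{r_i}(x_{<i},\pi_{\ge i})\big].$$

On $\Pi$, the right side is at most $mH$ in absolute value. It extends holomorphically to the complex ball, where it is bounded by $4mH\le G$. Its gradient at $x=\pi$ is $(\nabla_iV_{r_i}(\pi))_i$.

Now let $F$ be a member of $\mathcal F$, or this extension of $\Phi-\Phi(\pi)$. Put $r=R/4=1/(8mH)$. Since $\|z-\pi\|\le2$, the function $u\mapsto F(\pi+u(z-\pi))$ is holomorphic and bounded by $G$ for $|u|\le r$. Its $k$-th Taylor coefficient is therefore at most $Gr^{-k}$ in absolute value. For $0\le u\le r/2$, the terms of degree at least $k$ sum to at most $2G(u/r)^k$ in absolute value.

Finally, $L=2G/r^2\ge G/r$ and $1/L\le r/2$. Taking $k=2$ gives (3), and taking $k=n$ gives (a). ∎

**Lemma 9.** *Let $\pi$ be strictly feasible.*

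- *(a) If $z$ is inward at $\pi$, then $\pi+u(z-\pi)$ is strictly feasible for all $u\in[0,\rho]$.*
- *(b) If $v\in\Pi$ minimizes $\langle g_\Lambda(\pi),\cdot\rangle$ over $\Pi$ up to $2\Lambda\beta$, then $v$ is inward at $\pi$.*

*Proof.* For (a), the bounds (3) and $L\rho=\zeta/4$ give

$$V_c(\pi+u(z-\pi))\le(1-u)V_c(\pi)+u(\alpha-\zeta/2+Lu)<\alpha.$$

For (b), compare $v$ with the policy $w^*$ of Assumption 2. By (3), $|\langle\nabla\Phi(\pi),v-w^*\rangle|\le2L$. Hence

$$\langle\nabla V_c(\pi),v-w^*\rangle\le2\beta+2L/\Lambda\le\zeta/2.\qquad∎$$

The last lemma is the standard gradient domination argument, applied to the Lagrangian as in Jordan et al. (2024).

**Lemma 10.** *For feasible $\pi$ and $\lambda\ge0$, $\ \mathrm{Gap}(\pi)\le D\,\Gamma(\pi,\lambda)+\lambda(\alpha-V_c(\pi))$.*

*Proof.* Fix $i$ and a feasible $\pi'=(\pi_i',\pi_{-i})$. Let $f=r_i+\lambda c$, and let $\mathbf V=(I-P_\pi)^{-1}f_\pi$ be the vector of state values. Define

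$$Q(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}(\cdot|s)}\Big[f(s,a)+\sum_{s'}P(s'|s,a)\mathbf V(s')\Big].$$

Differentiating (1) gives $\partial V_f/\partial\pi_i(a_i|s)=d^\pi(s)Q(s,a_i)$.

Put $\gamma(s)=\mathbf V(s)-\min_{a_i}Q(s,a_i)\ge0$. We have $(d^{\pi'})^\top=\mu^\top(I-P_{\pi'})^{-1}$ and $d^{\pi'}\le D\mu\le Dd^\pi$. Therefore

$$V_f(\pi)-V_f(\pi')=(d^{\pi'})^\top(\mathbf V-f_{\pi'}-P_{\pi'}\mathbf V)\le\sum_sd^{\pi'}(s)\gamma(s)\le D\sum_sd^\pi(s)\gamma(s).$$

The last sum equals $\max_{z_i\in\Pi^i}\langle\nabla_iV_f(\pi),\pi_i-z_i\rangle$, which is at most $\Gamma(\pi,\lambda)$. Since $V_c(\pi')\le\alpha$,

$$V_{r_i}(\pi)-V_{r_i}(\pi')=V_f(\pi)-V_f(\pi')+\lambda(V_c(\pi')-V_c(\pi))\le D\,\Gamma(\pi,\lambda)+\lambda(\alpha-V_c(\pi)).\qquad∎$$
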